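\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,paralist,pifont,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\rVor}{\mathrm{rVor}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\title{The Graphs that Guarantee Nash Equilibria in Two-Player Reverse Temporal Voronoi Games under Temporal Connectivity or Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-player reverse temporal Voronoi game, each player picks a vertex of a temporal graph and wins the vertices that reach her strictly before they reach her opponent. Pawlowski and Froese (JGAA~'24) proved that every temporally connected tree has a pure Nash equilibrium. We determine all underlying graphs with this guarantee. For a connected graph~$G$, every temporally connected temporal graph with underlying graph~$G$ has an equilibrium if and only if $G$ has a central bridge, or deleting one vertex leaves only components of size at most two, or $G$ has at most four vertices. We also give the complete answer for monotonically growing temporal graphs, where three infinite families and finitely many small graphs are added. Both classes can be recognized in linear time.
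\end{abstract}

\section{Introduction}

Voronoi games on graphs, studied by D\"urr and Thang~\cite{DT}, model competitors who choose locations in a network and collect the vertices closest to them. Boehmer et al.~\cite{BFHLNR} moved these games to temporal graphs, whose edges change over time, and measured closeness by earliest arrival. Pawlowski and Froese~\cite{PF} introduced the \emph{reverse} game, in which the vertices travel to the players.

For two players, Pawlowski and Froese showed that the reverse game has a Nash equilibrium on every temporally connected tree. They complemented this with monotonically growing counterexamples on the $7$-cycle and the $(2\times3)$-grid, from which they derived counterexamples on a clique and on complete multipartite graphs. These examples show that certain graph classes contain a bad member. They leave open what happens on a given graph other than a tree. We answer this question for every connected graph.

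\paragraph*{Related Work.}
The closest work is~\cite{PF}, and we reuse two of its ideas: the centroid argument for trees, and the observation that edges appearing late enough do not affect the game. For the non-reverse game, equilibria exist on monotonically growing trees and cycles~\cite{BFHLNR}.
For two players on static networks, Gur, Saban, and Stier-Moses~\cite{GSS} showed that attention can be restricted to a central block, and they characterized the existence of equilibria when this block is a cycle. Our \emph{core} and Lemma~\ref{lem:core} adapt their reduction to temporal distances.
Buechel and Roehl~\cite{BR} studied profiles that remain equilibria however the consumers perceive the edge lengths. In our question, the equilibrium may depend on the temporal graph.
We also use the language of voting. Single-peaked preferences on trees behave well under majority rule~\cite{Dem}, and several of our counterexamples realize Condorcet's cyclic majorities.

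\paragraph*{Our Contributions.}
We characterize the underlying graphs on which the two-player reverse game always has a Nash equilibrium, both for temporally connected temporal graphs (Theorem~\ref{thm:conn}) and for monotonically growing ones (Theorem~\ref{thm:grow}). Table~\ref{tab} gives an overview. The first characterization extends the tree theorem of~\cite{PF} to the largest possible class of underlying graphs. Most of the work lies in the converse statements, which require a counterexample on \emph{every} remaining graph, without adding vertices or assigning weights to them.
In particular, every $2$-connected graph with at least six vertices, and every cycle with at least five, underlies a monotonically growing temporal graph without an equilibrium. The two theorems thus contain all results of~\cite{PF} on the reverse game in these two temporal settings.

\begin{table}[t]
\centering\small
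\renewcommand{\arraystretch}{1.2}
\caption{Equilibria in the two-player reverse game. A connected graph belongs to the first row that fits it. A ``\cmark'' means that an equilibrium always exists, and an ``\xmark'' means that \emph{each} graph in the row underlies a counterexample. The terms are defined in Section~\ref{sec:prel}.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & \textbf{Temporally} & \textbf{Monotonically}\\
\textbf{Underlying graph} & \textbf{connected} & \textbf{growing}\\
\midrule
Tree (due to~\cite{PF}) & \cmark & \cmark\\
Has a central bridge & \cmark & \cmark\\
Deleting some vertex leaves components of size $\le2$ & \cmark & \cmark\\
At most four vertices & \cmark & \cmark\\
\midrule
Five vertices, no $5$-cycle & \xmark & \cmark\\
Core is a triangle with weights $h,h,h$ or $h,h,1$ & \xmark & \cmark\\
Core is a $4$-cycle, opposite weights differ by $\le1$ & \xmark & \cmark\\
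Core is $K_{2,3}$ with weights $h,h$ and $1,1,1$ & \xmark & \cmark\\
\midrule
Any other connected graph & \xmark & \xmark\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Organization of the Paper.}
Section~\ref{sec:prel} fixes notation and collects structural tools. Section~\ref{sec:conn} treats temporally connected graphs and Section~\ref{sec:grow} treats monotonically growing graphs. Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prel}

Throughout, $G=(V,E)$ is a connected simple graph with $n$ vertices. We assume $n\ge2$ in all proofs, since $n=1$ is trivial.

\paragraph*{Temporal Graphs.}
A \emph{temporal graph on $G$} is a pair $\Gg=(V,(E_t)_{t\ge1})$, where the sequence of \emph{layers} $E_t$ is eventually constant and has union~$E$. A \emph{temporal walk} traverses its edges at strictly increasing steps, using an edge of $E_t$ at step~$t$. The \emph{temporal distance} $\td(v,p)$ is the earliest step at which such a walk from $v$ arrives at $p$, with $\td(v,v)=0$. We call $\Gg$ \emph{temporally connected} if all temporal distances are finite, and \emph{(monotonically) growing} if $E_t\subseteq E_{t+1}$ for all~$t$. As $G$ is connected, the second property implies the first. All temporal graphs below are temporally connected. We write $f(xy)$ for the first step at which the edge $xy$ is present, and $f(xy)=\infty$ if $xy\notin E$.

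\paragraph*{Reverse Temporal Voronoi Games.}
A vertex $v$, in this role called a \emph{voter}, \emph{prefers} $p$ to $q$ if $\td(v,p)<\td(v,q)$. It \emph{weakly prefers} $p$ to $q$ if $\td(v,p)\le\td(v,q)$. In the game $\rVor(\Gg,2)$, each player chooses a vertex. A player at $p$ whose opponent is at $q$ \emph{wins} the voters that prefer $p$ to $q$, and their number $u(p,q)$ is her payoff. Let $\beta(q):=\max_p u(p,q)$. A vertex attaining this maximum is a \emph{best response} to~$q$. A \emph{(Nash) equilibrium} is a pair of mutual best responses. Note that every equilibrium $(p,q)$ has $p\ne q$ and $\beta(p)+\beta(q)\le n$.

We call $G$ \emph{stable} if $\rVor(\Gg,2)$ has an equilibrium for every temporally connected $\Gg$ on $G$, and \emph{growth-stable} if this holds for every growing $\Gg$ on~$G$. Stable graphs are growth-stable. The next lemma is the argument used for cliques in~\cite{PF}.

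\begin{lemma}\label{lem:sub}
If $G$ is stable (growth-stable), then so is every connected spanning subgraph of~$G$.
\end{lemma}
\begin{proof}
Given a counterexample on the subgraph, let all edges of $G$ be present from some step exceeding all temporal distances. This changes no distance and preserves growth.
\end{proof}

We often use the following fact without comment. If $C$ is the component of $G-p$ containing $q$, then all voters outside $C$ prefer $p$ to $q$. Hence
\begin{equation}\label{eq:sep}
u(p,q)\ge n-|C|\qquad\text{and}\qquad u(q,p)\le|C|.
\end{equation}

\paragraph*{Central Bridges and Cores.}
A bridge $cx$ is \emph{central} if, for a suitable naming of its ends, the component of $G-c$ containing $x$ is a largest component of $G-c$ and has at most $n/2$ vertices. Every tree with an edge has a central bridge at a centroid.

A \emph{block} is a bridge or a maximal $2$-connected subgraph. Deleting the edges of a block $B$ leaves one component for each $x\in B$. Its vertex set $V_x$ is the \emph{branch} of $x$, and $w(x):=|V_x|$ is the \emph{weight} of $x$. A \emph{core} is a $2$-connected block whose weights are all at most $n/2$. For indexed vertices $v_i$, we write $V_i$ and $w_i$.

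\begin{lemma}\label{lem:tri}
The graph $G$ has a central bridge, or a core, or a vertex $c$ such that every largest component of $G-c$ has fewer than $n/2$ vertices and contains at least two neighbors of~$c$.
\end{lemma}
\begin{proof}
Choose $c$ to minimize the size of a largest component $C$ of $G-c$. If $|C|<n/2$, then the first or the third alternative holds. Otherwise, let $B$ be the block containing the edges from $c$ to $C$. Then $w(c)=n-|C|\le n/2$. If some $x\in B$ had $w(x)>n/2$, then all components of $G-x$ would have at most $\max\{w(x)-1,n-w(x)\}<|C|$ vertices, contrary to the choice of $c$. Thus $B$ is a core, or a bridge with both weights equal to $n/2$, which is central.
\end{proof}

For vertices $p,q$ of a core $B$, we write $q\to p$ if $p$ maximizes $u(\cdot,q)$ over $B$.

\begin{lemma}\label{lem:core}
Let $B$ be a core of $G$, and consider a temporally connected temporal graph on~$G$.
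\begin{compactenum}[(a)]
\item If $q\to p$ and $u(p,q)\ge w(q)-1$, then $p$ is a best response to $q$.
\item If $\beta(x)\ge w(x)$ for all $x\in B$, then both vertices of every equilibrium lie in $B$.
\end{compactenum}
\end{lemma}
\begin{proof}
(a) Let $p'\in V_x\setminus\{x\}$ with $x\in B$. If $x=q$, then $u(p',q)\le w(q)-1$. If $x\ne q$, then the voters in $V_x$ prefer $x$ to $q$ and all others prefer $x$ to $p'$, so $u(p',q)\le u(x,q)$.

(b) Let $(p,q)$ be an equilibrium with $p\in V_x\setminus\{x\}$. Then $\beta(p)>n-w(x)\ge n/2$ by~\eqref{eq:sep}, so $\beta(q)<w(x)\le n/2$. This forces $q\in B$, as otherwise the same reasoning gives $\beta(q)>n/2$. But then $\beta(q)\ge w(x)$, by assumption if $q=x$ and because $u(x,q)\ge w(x)$ if $q\ne x$.
\end{proof}

The last two lemmas of this section are purely graph-theoretic.

\begin{lemma}\label{lem:short}
A $2$-connected graph with at least four vertices has a cycle of length at least four. If it has at least five vertices and no cycle of length at least five, then it consists of two vertices $s,t$, possibly adjacent, and at least three vertices whose neighbors are exactly $s$ and $t$.
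\end{lemma}
\begin{proof}
By Menger's theorem, each vertex outside a cycle $Z$ lies on a path that joins two distinct vertices of $Z$ and otherwise avoids $Z$. This extends any triangle to a longer cycle. For the second claim, let $Z$ be a $4$-cycle. Every such path must have length two and join opposite vertices. Write $Z=satb$ so that some $c\notin Z$ is adjacent to $s$ and $t$. A further vertex $d\notin Z$ adjacent to $a$ and $b$ would give the $6$-cycle $adbsct$. Hence all vertices other than $s,t$ are adjacent to both, and an edge between two of them would lie on a $5$-cycle.
\end{proof}

\begin{lemma}\label{lem:uni}
Let $\ell\in\{4,5\}$. If a core $B$ of $G$ contains a cycle of length at least $\ell$, then some connected spanning subgraph of $G$ has a core that is a cycle of length at least $\ell$.
\end{lemma}
\begin{proof}
Consider the connected spanning subgraphs with exactly one cycle $Z$, where $Z\subseteq B$ and $|Z|\ge\ell$. Choose one minimizing the size of the largest branch of $Z$. Suppose this branch $X$, belonging to $c\in Z$, has more than $n/2$ vertices.

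Some edge $xy$ of $G$ has $x\in X\setminus\{c\}$ and $y\notin X$. Otherwise, since $B-c$ is connected, $X$ would lie in the branch of $c$ with respect to $B$, which has at most $n/2$ vertices. Let $y$ lie in the branch of $c'\in Z$. Add $xy$, and delete the edge at $c$ of a shorter $c$--$c'$ arc of $Z$. The new subgraph is connected, and its only cycle has length at least $\lceil\ell/2\rceil+2\ge\ell$. This cycle shares an edge with $Z$, so it lies in $B$. It contains $c$, $x$, and both edges leaving $X$. Thus every new branch is a proper subset of $X$ or disjoint from $X$, contradicting minimality.
\end{proof}

\section{Temporally Connected Graphs}\label{sec:conn}

\begin{theorem}\label{thm:conn}
A connected graph $G$ is stable if and only if
\begin{compactenum}[(1)]
\item $G$ has a central bridge, or
\item $G$ has a vertex $c$ such that all components of $G-c$ have at most two vertices, or
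\item $G$ has at most four vertices.
\end{compactenum}
\end{theorem}

\subsection{Existence of Equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:conn}, sufficiency]
(1) Here the argument for trees from~\cite{PF} applies. Let $cx$ be a central bridge and $C$ the component of $G-c$ containing $x$. Then $u(x,c)=|C|$ and $u(c,x)=n-|C|$. These are the sizes of the largest components of $G-c$ and $G-x$, so $(c,x)$ is an equilibrium by~\eqref{eq:sep}.

(2) Among the best responses to $c$, choose $x$ with minimum $\td(c,x)$. Suppose that $u(p,x)>u(c,x)$ for some $p$. By~\eqref{eq:sep}, the component of $x$ in $G-c$ is an edge $xy$, the voter $y$ does not prefer $c$ to $x$, and all voters except $x$ prefer $p$ to $x$. Since $y$ prefers $c$ to all vertices outside $\{c,x,y\}$, we have $p=y$. Thus $c$ prefers $y$ to $x$, which means $f(cy)<f(cx)$. The choice of $x$ gives $u(y,c)<u(x,c)\le2$. So $y$ prefers $x$ to $c$, which means $f(xy)<f(cy)$. But then $x$ prefers $y$ to $c$, and $u(y,c)=2$, a contradiction. Hence $(c,x)$ is an equilibrium.

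(3) By (2), we may assume $V=\{a,b,x,y\}$. Let $ab$ belong to the first nonempty layer. Then $x$ and $y$ each win at most two voters against $a$ or $b$. If $(a,b)$ is not an equilibrium, we may therefore assume $u(b,a)=1$ and $u(x,a)=\beta(a)=2$. So $x$ and $y$ weakly prefer $a$ to $b$, and $y$ prefers $x$ to both.

We claim that $(a,x)$ is an equilibrium unless $u(y,x)=3$. If $b$ prefers $a$ to $x$, this follows from $u(a,x)\ge2\ge u(b,x)$. Otherwise, $bx$ is in the first nonempty layer. So is $ax$, because $x$ weakly prefers $a$ to $b$. Then $\beta(x)=1$, and the claim holds again.

Finally, let $u(y,x)=3$. The first edge at $y$ is $xy$, so no other vertex reaches $y$ before step $f(xy)$. As $a$ and $b$ prefer $y$ to $x$, we get $f(ax),f(bx)>f(xy)$. Hence $x$ prefers $y$ to $a$, and $u(y,a)=2$. Since $u(x,y)=1$, the claim with $x$ and $y$ exchanged shows that $(a,y)$ is an equilibrium.
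\end{proof}

\subsection{Graphs without Guaranteed Equilibria}

We treat the last two alternatives of Lemma~\ref{lem:tri}. The first construction is even growing.

\begin{lemma}\label{lem:cut}
Suppose that the largest components of $G-c$ have $k$ vertices, where $3\le k<n/2$, and that each of them contains at least two neighbors of $c$. Then $G$ is not growth-stable.
\end{lemma}
\begin{proof}
Let $C$ be a largest component, $T$ a spanning tree of $C$, and $x,y\in C$ two neighbors of $c$. As $k\ge3$, after possibly exchanging $x$ and $y$, some edge $e$ of $T$ contains $x$ but not $y$. Write $e=zz'$, where $z'$ is on the side of $y$ in $T-e$. Let the edges of $G-C$ and $T-e$ appear at step~$1$, the edges $e$ and $cy$ at step $n+1$, and $cx$ at step $n+2$. By Lemma~\ref{lem:sub}, it suffices to show that this growing temporal graph has no equilibrium.

All voters in $C$ prefer $z'$ to $c$, so $\beta(c)=k$. A vertex in another largest component of $G-c$ wins fewer than $k$ voters against $c$, because two vertices of that component reach $c$ at step~$1$. Also $u(y,c)<k$, since $z$ reaches $c$ at step $n+2$ and $y$ no earlier. Hence every best response $q$ to $c$ lies in $C\setminus\{y\}$ and has $u(c,q)=n-k$. All voters outside $C$ prefer $y$ to $q$, so $u(y,q)\ge n-k+1$. Thus no equilibrium contains $c$. There is no other equilibrium either, as $\beta(p)\ge n-k>n/2$ for all $p\ne c$.
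\end{proof}

\begin{lemma}\label{lem:rot}
If $n\ge5$ and $G$ has a core that is a cycle, then $G$ is not stable.
\end{lemma}
\begin{proof}
Let the cycle be $v_1\dots v_m$ with edges $e_i=v_iv_{i+1}$, indices taken modulo $m$. Begin with the $2m$ single-edge layers $e_1,\dots,e_m,e_1,\dots,e_m$. The voter $v_1$ reaches the cycle in the order $v_1,\dots,v_m$. For $2\le i\le m$, the voter $v_i$ reaches it in the order
\[
v_i,\ v_{i-1},\ v_{i+1},\ v_{i+2},\ \dots,\ v_{i-2}.
\]
Indeed, it reaches $v_{i-1}$ at step $i-1$ and $v_{i+j}$ at step $i+j-1$ for $1\le j\le m-2$, before $e_{i-2}$ is next present.

Let $m\ge4$, and choose the numbering so that $w_m$ is maximum. For each $i$ in turn, append $n$ layers consisting of the edges inside $V_i$, followed by the single-edge layers $e_i,\dots,e_{i+m-2}$. At the end, let all edges be present forever. The voters in $V_i\setminus\{v_i\}$ reach the cycle in the order $v_i,v_{i+1},\dots,v_{i-1}$. Counting the voters that prefer $v_{j-1}$ to $v_j$ gives
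\[
\beta(v_m)\ge n-w_m\qquad\text{and}\qquad\beta(v_j)\ge n-w_j-1\quad(j\ne m).
\]
For distinct $i,j\ne m$, we have $2w_j\le w_j+w_m\le n-2$ and $w_i+w_j\le n-3$. The latter holds because $w_m\ge2$ or $m=n\ge5$.

For $m=3$, choose the numbering so that $w_2$ is minimum. Then $w_1,w_3\ge2$, since $n\ge5$ and no weight exceeds $n/2$. Proceed as above, but send the voters in $V_i\setminus\{v_i\}$ in the opposite direction, using the layers $e_{i-1},e_{i-2}$. For each $i$, all voters in $V_i$ now have the order $v_i,v_{i-1},v_{i-2}$, with the single exception of the voter $v_1$. Counting the voters that prefer $v_{j+1}$ to $v_j$ gives $\beta(v_1)\ge n-w_1$, $\beta(v_2)\ge n-w_2-1$, and $\beta(v_3)\ge n-w_3$.

In both cases, $\beta(v_i)\ge w_i$ and $\beta(v_i)+\beta(v_j)>n$ for all $i\ne j$. By Lemma~\ref{lem:core}(b), there is no equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conn}, necessity]
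Suppose that (1)--(3) fail. By Lemma~\ref{lem:tri}, either Lemma~\ref{lem:cut} applies or $G$ has a core. The core is a triangle or, by Lemma~\ref{lem:short}, contains a cycle of length at least four. In either case, using Lemma~\ref{lem:uni}, some connected spanning subgraph has a core that is a cycle. Now apply Lemmas~\ref{lem:rot} and~\ref{lem:sub}.
\end{proof}

\section{Monotonically Growing Graphs}\label{sec:grow}

The construction in Lemma~\ref{lem:rot} relies on disappearing edges. Forbidding them gives exactly the following additional graphs.

\begin{theorem}\label{thm:grow}
A connected graph $G$ is growth-stable if and only if it satisfies one of the conditions (1)--(3) of Theorem~\ref{thm:conn}, or
\begin{compactitem}
\item[(4)] $G$ has a core that is a triangle with weights $h,h,h$ or $h,h,1$ for some $h$, or
\item[(5)] $G$ has a core that is a $4$-cycle in which any two opposite weights differ by at most one, or
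\item[(6)] $G$ has a core $K_{2,3}$ in which the two vertices of the smaller side have equal weight and the other three have weight one, or
\item[(7)] $G$ has five vertices and no $5$-cycle.
\end{compactitem}
\end{theorem}

\subsection{Existence of Equilibria}

In a growing temporal graph, a voter that reaches $x$ at step $\theta$ reaches a neighbor $y$ by step $\max\{\theta+1,f(xy)\}$. In particular, if $xy$ minimizes $f$ among the core edges at $x$, then all voters in $V_x$ weakly prefer $y$ to every core vertex other than $x$. The equilibria below meet the payoff condition of Lemma~\ref{lem:core}(a), so we only check deviations within the core.

\begin{lemma}\label{lem:pos34}
Graphs satisfying (4) or (5) are growth-stable.
\end{lemma}
\begin{proof}
(4) Let the triangle be $xyz$. Suppose that one of its earliest edges, say $xy$, joins two vertices of weight $h$. Then $z$ wins only $w(z)\le h$ voters against $x$ or $y$, so $(x,y)$ is an equilibrium.

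Otherwise, we may assume $w(z)=1$, $f(xz)\le f(yz)$, and $f(xz)<f(xy)$. Then $u(y,z)=u(y,x)=h$, and $x$ is a best response to $z$. If $u(z,x)\ge h$, then $(x,z)$ is an equilibrium. If not, then $y$ is a best response to $x$, and $(x,y)$ is an equilibrium unless $u(x,y)=h$ and $u(z,y)=h+1$. In that case, $z$ does not prefer $x$ to $y$, so $f(xz)=f(yz)$. We may then exchange $x$ and $y$ in the argument, and $(y,z)$ is an equilibrium.

(5) Let the cycle be $v_1v_2v_3v_4$, where $v_4v_1$ maximizes $f$ among its edges and, subject to this, minimizes the total weight of its ends. We show that $v_2$ is a best response to $v_3$. The converse follows by symmetry.

The voters in $V_1$ weakly prefer $v_2$ to $v_4$ and hence prefer $v_2$ to $v_3$. So $u(v_2,v_3)\ge w_1+w_2\ge w_3$. The voters in $V_4$ weakly prefer $v_3$ to $v_1$, so $u(v_1,v_3)\le w_1+w_2$. The voters in $V_2$ weakly prefer $v_3$ to $v_4$ because $f(v_2v_3)\le f(v_4v_1)$. So $u(v_4,v_3)\le w_1+w_4\le w_1+w_2+1$. An improvement therefore requires that $w_4>w_2$ and that $v_1$ prefers $v_4$ to $v_3$. But if $w_4>w_2$, then the choice of $v_4v_1$ gives $f(v_1v_2)<f(v_4v_1)$. So $v_1$ reaches $v_3$ by step $f(v_4v_1)$ and does not prefer $v_4$ to $v_3$.
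\end{proof}

\begin{lemma}\label{lem:k23}
Graphs satisfying (6) are growth-stable. So is the five-vertex graph obtained from $K_{2,3}$ by joining the two vertices of its smaller side.
\end{lemma}
\begin{proof}
Let $s,t$ form the smaller side and have weight $h$, so that $h=1$ if $st\in E$. Call the other three core vertices \emph{middle} vertices. A middle vertex $x$ is an \emph{$s$-vertex} if $f(sx)<f(tx)$ and a \emph{$t$-vertex} if $f(tx)<f(sx)$. If $x$ is not a $t$-vertex, then it prefers only itself to $s$, and it prefers $s$ to the other middle vertices. The same holds with $s$ and $t$ exchanged. Let $\mu(x):=\max\{f(sx),f(tx)\}$, and let $\mu$ be the minimum of these three values.

\emph{Case 1: $f(st)\le\mu$.} Here $h=1$. If there are $k$ $s$-vertices, then $u(s,t)=k+1$, and $u(x,t)\le k+1$ for each $s$-vertex $x$. Any other middle vertex $x$ has $f(sx)\ge f(st)$. A voter entering $x$ from $s$ then reaches $t$ no later, so $u(x,t)=1$. By symmetry, $(s,t)$ is an equilibrium.

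From now on, $f(st)>\mu$. Thus $s$ and $t$ are disconnected in all layers before step $\mu$.

\emph{Case 2: some middle vertex $x$ has $\mu(x)=\mu$, and neither of the other two is a $t$-vertex.} Let $y$ be either of those two, so $f(ty)\ge\mu$. The voters in $V_t$ weakly prefer $x$ to $y$. They prefer $x$ to $s$, because a walk to $s$ passes a middle vertex or uses $st$, and in the latter case the voter is $t$ and $f(st)>f(tx)$. The voters in $V_s$ weakly prefer $x$ to $t$, and $x$ weakly prefers $s$ to $y$, both because $f(sx)\le\mu$. Consequently,
\[
u(t,s),\,u(y,s)\le h+1=u(x,s)\qquad\text{and}\qquad u(t,x),\,u(y,x)\le h+2=u(s,x).
\]
So $(s,x)$ is an equilibrium.

\emph{Case 3: neither Case 2 nor its mirror image applies.} Choose $x$ with $\mu(x)=\mu$, and assume by symmetry that $f(sx)\le f(tx)=\mu$. The other middle vertices are an $s$-vertex $y$ and a $t$-vertex $z$. We have $f(ty)\ge\mu$. Also $f(sz)>\mu$, as otherwise Case~2 applies to $z$.

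Let $S:=V_s\cup\{y\}$ and $T:=V_t\cup\{z\}$. A voter in $S$ that reaches $s$ at step $\theta$ reaches $x$ at step $\max\{\theta+1,f(sx)\}$ and cannot leave $S$ earlier. A voter in $T$ that reaches $t$ at step $\theta$ reaches $x$ at step $\max\{\theta+1,\mu\}$ and cannot leave $T$ earlier. Hence a vertex of $S$ or $T$ wins only voters of its own set against $x$. Since $s$ wins all of $S$ and $|S|=|T|$, it is a best response to $x$.

A voter in $V_t$ prefers $x$ to $s$: a walk to $s$ passes $x$ or $y$, or uses $zs$ at a step at least $\max\{\theta+2,\mu+1\}$, or uses $ts$, in which case $\theta=0$ and $f(st)>\mu$. Thus $u(x,s)\ge h+1$, while $t$ and $z$ win only voters in $T$ against $s$. The vertex $y$ wins at most $V_t\cup\{y,z\}$ against $s$, and if it wins $z$, then so does $x$. So $(s,x)$ is an equilibrium.
\end{proof}

\begin{lemma}\label{lem:five}
Graphs satisfying (7) are growth-stable.
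\end{lemma}
\begin{proof}
If $G$ is $2$-connected, apply Lemmas~\ref{lem:short} and~\ref{lem:k23}. Otherwise, $G$ satisfies (2) or is a spanning subgraph of a clique on $\{c,x,y,z\}$ with a leaf $c'$ attached to $c$. By Lemma~\ref{lem:sub}, it suffices to treat this last graph.

Let $\theta:=\min\{f(cx),f(cy),f(cz)\}$, and call $p\in\{x,y,z\}$ \emph{early} if $f(cp)=\theta$. The voters $c,c'$ weakly prefer an early vertex to the other two, so $c$ is a best response to every early vertex. We may thus assume that no early vertex is a best response to $c$. Then $\beta(c)\in\{2,3\}$. Let $x$ be early and let $y$ be a best response to $c$.

\emph{Case 1: $\beta(c)=3$.} Then $\td(x,y)<\theta$. Suppose that $f(xz)<\theta$. Then $x$ and $z$ prefer each other to $c$. Also $\td(y,x)\le\theta$, because $xy$ or $zy$ appears before step $\theta$. As $u(x,c)<3$, we get $\td(y,c)=\td(y,x)=\theta$. So $y$ reaches an early vertex before step $\theta$, and this vertex must be $z$. But then $u(z,c)=3$, a contradiction.

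Hence $f(xy)<\theta\le f(xz)$, so $y$ prefers $x$ to $c$, and $x$ prefers $y$ to $z$. Using $u(x,c)<3$ again,
\[
\td(z,y)<\td(z,c)\le\td(z,x)\le\max\{\td(z,y)+1,f(xy)\}\le\td(z,c).
\]
Thus $u(y,x)=2=u(c,x)$, and $y$ is a best response to $x$. Since $c$ prefers $x$ to $y$, we have $u(x,y)\ge2=u(c,y)$. Also $u(x,y)\ge u(z,y)$, because $x$ prefers $y$ to $z$ and $c,c'$ weakly prefer $x$ to $z$. So $(x,y)$ is an equilibrium.

\emph{Case 2: $\beta(c)=2$.} Now an early vertex wins only itself against $c$. Hence $f(xz)\ge\theta$, and $y$ reaches no early vertex before step $\theta$. It follows that $f(xy)\ge\td(y,x)\ge\td(y,c)>\theta$, so $x$ prefers $c$ to $y$. Therefore $z$ prefers $y$ to $c$, and thus also to $x$. We get $u(c,y)=3\ge u(x,y)$, so $(c,y)$ is an equilibrium unless $u(z,y)=4$.

In that case, since $yz$ is the first edge at $z$ and both $c$ and $x$ prefer $z$ to $y$, we have $f(cy),f(xy)>f(yz)$. So $y$ prefers $z$ to $c$, and $z$ is also a best response to $c$. As $u(y,z)=1$, the previous paragraph with $y$ and $z$ exchanged shows that $(c,z)$ is an equilibrium.
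\end{proof}

\subsection{Counterexamples when the Core is a Cycle}

Let $R$ be the set of edges outside the core and $R_x\subseteq R$ the set of edges inside $V_x$. We write $\langle F_1\mid F_2\mid\cdots\rangle$ for the growing temporal graph in which the edges listed in $F_i$ appear at step $(i-1)n+1$. Every voter reaches its whole current component before the next group of edges appears. We describe a voter by the order in which it reaches the core vertices, with braces marking ties. We begin with long cycles, which we split into three arcs.

\begin{lemma}\label{lem:long}
If $G$ has a core that is a cycle of length $m\ge6$, then $G$ is not growth-stable.
\end{lemma}
\begin{proof}
Split the vertices of the cycle into three nonempty arcs $A_1,A_2,A_3$ with $k_1\ge k_2\ge k_3$ vertices. Let $W_i$ be the union of the branches of $A_i$, and let $e_i$ be the edge joining the other two arcs. Call the split \emph{long} if $k_3\ge2$, $k_2\ge3$, or $k_1\ge4$. According to the first of these conditions that holds, set $(t_1,t_2,t_3)$ to $(1,1,1)$, $(2,2,1)$, or $(2,1,1)$. Let $e_i$ appear at step $n+t_i$ and all other edges at step~$1$. We claim that
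\begin{equation}\label{eq:arc}
\beta(p)\ge n-|W_i|\qquad\text{for all }p\in A_i.
\end{equation}
Let $\{i,j,l\}=\{1,2,3\}$. Let $d_j$ and $d_l$ be the distances within $A_i$ from $p$ to the ends of $e_j$ and $e_l$, so $d_j+d_l=k_i-1$. By the choice of times, $t_i<\max\{t_j,t_l\}$ or $2t_i<t_j+t_l+k_i-1$. Hence we may assume $t_i<t_l+d_l$. Let $q$ be the end of $e_i$ in $A_l$. The voters in $W_l$ prefer $q$ to $p$. The voters in $W_j$ reach $q$ by step $n+t_i$, while a walk to $p$ avoiding $q$ arrives no earlier than step $n+t_l+d_l$. So they also prefer $q$ to $p$, which proves~\eqref{eq:arc}.

Call a split \emph{fair} if each arc is a single vertex or has weight less than $n/2$. For a long and fair split, \eqref{eq:arc} gives $\beta\ge n/2$ on the whole cycle, with equality for at most one vertex. By Lemma~\ref{lem:core}(b), there is then no equilibrium.

If $m\ge7$, every split is long, so we only need a fair one. Start at some vertex and add up the weights clockwise. If the sum never equals $n/2$, take the vertex at which it first exceeds $n/2$. This vertex and the two nonempty arcs before and after it form a fair split. Otherwise, every vertex starts a clockwise arc of weight exactly $n/2$. The number of vertices in this arc cannot decrease when the start moves one step clockwise, so it is constant. It equals $m/2$, because the complement is also such an arc. Then arcs with $m/2-1$, $m/2-1$, and $2$ vertices form a fair split.

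Let $m=6$. If two adjacent vertices together weigh more than $n/2$, taking each as an arc gives a long and fair split. Otherwise, consider the two splits into three pairs, which are long. If neither is fair, each contains a pair of weight exactly $n/2$. These two pairs intersect, so we may write the cycle as $v_1\dots v_6$ with $w_1+w_2=w_2+w_3=n/2$. Use the arcs $v_1v_2$, $v_3v_4$, $v_5v_6$. Then \eqref{eq:arc} gives $\beta(v_2)\ge n/2$ and $\beta(v_i)>n/2$ for $i\ge3$. Moreover, $u(v_2,v_1)\ge w_2+w_3+w_4>n/2$. So again there is no equilibrium.
\end{proof}

For shorter cycles, we compute best responses. By Lemma~\ref{lem:core}(b), it suffices to check that $\beta\ge w$ on the core and that no core vertices $p,q$ satisfy both $p\to q$ and $q\to p$.

\begin{lemma}\label{lem:pent}
If $G$ has a core that is a $5$-cycle, then $G$ is not growth-stable.
\end{lemma}
\begin{proof}
Let the cycle be $v_0\dots v_4$, indices taken modulo five. Call $v_i$ \emph{light} if $w_i<w_{i+2}+w_{i+3}$ and \emph{heavy} if $w_i>w_{i+2}+w_{i+3}$.

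\emph{Case 1: no vertex is heavy.} Of two nonadjacent vertices, at least one is light, as otherwise each would outweigh the other. So we may assume that $v_1$ and $v_4$ are light. In $\langle R,v_1v_2,v_3v_4\mid v_2v_3\mid v_0v_1,v_0v_4\rangle$, the orders (by index) are
\begin{gather*}
V_0\colon 0,\{1,4\},\{2,3\};\qquad V_1\colon1,2,3,4,0;\qquad V_2\colon2,1,3,4,0;\\
V_3\colon3,4,2,1,0;\qquad V_4\colon4,3,2,1,0.
\end{gather*}
\begin{compactitem}
\item Against $v_1$, the vertices $v_0,v_2,v_3,v_4$ win $w_0$, $w_2+w_3+w_4$, $w_3+w_4$, $w_3+w_4$ voters.
\item Against $v_2$, the vertices $v_0,v_1,v_3,v_4$ win $w_0$, $w_0+w_1$, $w_3+w_4$, $w_0+w_3+w_4$ voters.
\end{compactitem}
The vertices $v_4$ and $v_3$ are symmetric to these. So the only arrows not starting at $v_0$ are $v_1\to v_2\to v_4\to v_3\to v_1$. We have $\beta\ge w$, since no vertex is heavy and $\beta(v_0)\ge n-w_0$.

\emph{Case 2: some vertex is heavy.} Let $v_2$ have maximum weight among the heavy vertices, so $w_2>w_4+w_0$. Then $w_1\le w_2+w_3$, as otherwise $v_1$ would be heavy and outweigh $v_2$. Let $R$, $v_4v_0$, and $v_0v_1$ appear at step~$1$, the edges $v_1v_2$ and $v_3v_4$ at step $n+1$, and $v_2v_3$ at step $n+2$. The orders are
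\begin{gather*}
V_0\colon0,\{1,4\},\{2,3\};\qquad V_1\colon1,0,4,\{2,3\};\qquad V_4\colon4,0,1,\{2,3\};\\
V_2\colon2,1,\{0,3\},4;\qquad V_3\colon3,4,\{0,2\},1.
\end{gather*}
\begin{compactitem}
\item Against $v_3$, only $v_1$ wins all $n-w_3$ voters outside $V_3$. Against $v_2$, only $v_4$ wins all $n-w_2$ voters outside $V_2$.
\item Against $v_1$, the vertices $v_0,v_2,v_3,v_4$ win $w_0+w_3+w_4$, $w_2+w_3$, $w_3$, $w_3+w_4$ voters.
\item Against $v_4$, the vertices $v_0,v_1,v_2,v_3$ win $w_0+w_1+w_2$, $w_1+w_2$, $w_2$, $w_2+w_3$ voters.
\item Against $v_0$, the vertices $v_1,v_4$ win $w_1+w_2$, $w_3+w_4$ voters.
\end{compactitem}
Hence $\beta\ge w$. The only arrows starting at $v_3,v_1,v_2$ are $v_3\to v_1\to v_2\to v_4$, and $v_4\not\to v_2$. The remaining pair $(v_0,v_4)$ would need $w_0+w_1\ge w_3$ and $w_3+w_4\ge w_1+w_2$. Adding these gives $w_0+w_4\ge w_2$, a contradiction.
\end{proof}

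\begin{lemma}\label{lem:sq}
If $G$ has a core that is a $4$-cycle in which two opposite weights differ by at least two, then $G$ is not growth-stable.
\end{lemma}
\begin{proof}
Write the cycle as $v_1v_2v_3v_4$ with $w_4-w_2\ge w_1-w_3\ge0$. Then $w_4\ge w_2+2$ and $w_3+w_4\ge w_1+w_2$. If $w_1\ge2$, use $\langle R\setminus R_{v_1},v_1v_2,v_2v_3\mid v_3v_4\mid v_4v_1\mid R_{v_1}\rangle$. The orders are
\begin{gather*}
v_1\colon1,2,3,4;\qquad V_1\setminus\{v_1\}\colon1,\{2,4\},3;\\
V_2\colon2,\{1,3\},4;\qquad V_3\colon3,2,1,4;\qquad V_4\colon4,3,2,1.
\end{gather*}
The payoff $u(p,q)$ is the entry in row $p$ and column $q$ of the following table.
\[
\begin{array}{c|cccc}
 &v_1&v_2&v_3&v_4\\\hline
v_1&0&w_1&w_1&w_1+w_2+w_3\\
v_2&w_2+w_3+w_4&0&w_1+w_2&1+w_2+w_3\\
v_3&w_3+w_4&w_3+w_4&0&1+w_2+w_3\\
v_4&w_4&w_4&w_1+w_4-1&0
\end{array}
\]
So $\beta\ge w$, and the only arrows are $v_1\to v_2\to v_3\to v_4\to v_1$.

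If $w_1=1$, then $w_3=1$, and $w_4\le n/2$ forces $w_4=w_2+2$. Let $R$ appear at step~$1$, the edges $v_1v_2,v_2v_3$ at step $n+1$, and the other two edges at step $n+2$. The orders are
\[
v_1\colon1,2,\{3,4\};\qquad V_2\colon2,\{1,3\},4;\qquad v_3\colon3,2,\{1,4\};\qquad V_4\colon4,\{1,3\},2.
\]
Against $v_4$, the vertex $v_2$ wins $w_4$ voters and $v_1,v_3$ win $w_4-1$ each. Against $v_2$, the vertices $v_1,v_3$ win $w_4+1$ each and $v_4$ wins $w_4$. Against $v_1$, the vertices $v_2,v_3,v_4$ win $w_4-1$, $1$, $w_4$ voters, and $v_3$ is symmetric to $v_1$. So $\beta\ge w$, and the only arrows are $v_4\to v_2\to v_i\to v_4$ for $i\in\{1,3\}$.
\end{proof}

\begin{lemma}\label{lem:triangle}
If $G$ has a core that is a triangle, and some weight lies strictly between one and the maximum weight, then $G$ is not growth-stable.
\end{lemma}
\begin{proof}
Let the triangle be $xyz$, where $w(z)$ is maximum and $2\le w(x)<w(z)$. In $\langle R\setminus R_x,xy\mid yz\mid xz\mid R_x\rangle$, the orders are
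\[
x\colon x,y,z;\qquad V_x\setminus\{x\}\colon x,\{y,z\};\qquad V_y\colon y,x,z;\qquad V_z\colon z,y,x.
\]
Thus $u(y,x)=n-w(x)>w(z)=u(z,x)$, and $u(z,y)=w(z)>w(x)=u(x,y)$, and $u(x,z)=n-w(z)>w(y)+1=u(y,z)$. So $\beta\ge w$, and the only arrows are $x\to y\to z\to x$.
\end{proof}

\subsection{Arbitrary Graphs}

\begin{proof}[Proof of Theorem~\ref{thm:grow}]
Sufficiency follows from Theorem~\ref{thm:conn} and Lemmas~\ref{lem:pos34}--\ref{lem:five}. For necessity, suppose that (1)--(7) fail. By Lemma~\ref{lem:sub}, it suffices to find a connected spanning subgraph that is not growth-stable.

By Lemmas~\ref{lem:tri} and~\ref{lem:cut}, we may assume that $G$ has a core $B$. If $B$ contains a cycle of length at least five, we are done by Lemmas~\ref{lem:uni}, \ref{lem:long}, and~\ref{lem:pent}. Since (7) fails, this covers $n=5$. So assume that $n\ge6$ and that $B$ has no such cycle.

\emph{Case 1: $B$ has three vertices.} Weights $h,1,1$ would force $n\le4$. As (4) fails, Lemma~\ref{lem:triangle} applies.

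\emph{Case 2: $B$ has four vertices.} Then $B$ contains a $4$-cycle $satb$, which is a core with the same weights after deleting its chords. By Lemma~\ref{lem:sq}, we may assume that opposite weights differ by at most one. As (5) fails, the cycle has a chord. Name the vertices so that $st\in E$ and both $w(s)-w(t)$ and $w(a)-w(b)$ lie in $\{0,1\}$. Since $n\ge6$, we have $w(t)+w(a)\ge3$.

Delete $tb$ and, if present, $ab$. The triangle $sta$ becomes a block with weights $w(s)+w(b)$, $w(t)$, $w(a)$, of which the first is maximum. If it exceeds $n/2$, then Lemma~\ref{lem:cut} applies with $c=s$. Indeed, every component other than $V_t\cup V_a$ has at most $\max\{w(s)-1,w(b)\}<w(t)+w(a)$ vertices. Otherwise, the triangle is a core, and Lemma~\ref{lem:triangle} applies unless $w(t)=1$ and $w(a)=w(s)+w(b)$.

In this last situation, $w(s)=w(t)=1$, $w(b)=k$, and $w(a)=k+1$ for some $k\ge2$. Return to $G$ and use $\langle R_a,st\mid ta\mid sa\mid sb\mid tb\mid R_b\rangle$. The orders are
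\begin{gather*}
s\colon s,t,a,b;\qquad t\colon t,s,a,b;\qquad V_a\colon a,t,s,b;\\
b\colon b,s,\{t,a\};\qquad V_b\setminus\{b\}\colon b,\{s,t\},a.
\end{gather*}
The vertex $b$ wins $k$ voters against each of $s,t,a$, and $\beta(b)\ge n-k$. Moreover,
\[
u(s,a)=u(t,s)=k+2,\qquad u(t,a)=u(a,s)=u(a,t)=k+1,\qquad u(s,t)=2.
\]
So $\beta\ge w$, and the only arrows not starting at $b$ are $a\to s\to t\to a$. There is no equilibrium.

\emph{Case 3: $B$ has at least five vertices.} By Lemma~\ref{lem:short}, $B$ consists of $s,t$ and their common neighbors $x_1,\dots,x_r$, where $r\ge3$. Let $w(s)\ge w(t)$, and let the $x_i$ have weights $a_1\ge\dots\ge a_r$. For $2\le j\le r$, obtain $H_j$ from $G$ by deleting $st$ if present, $tx_i$ for $3\le i\le j$, and $sx_i$ for $i>j$. The $4$-cycle $sx_1tx_2$ is a block of $H_j$. Let $\sigma_j$ and $\tau_j$ be the weights of $s$ and $t$ in it.

Suppose that $\sigma_j-\tau_j\ge2$ for some $j$, and take the smallest such $j$. If $\sigma_j\le n/2$, then Lemma~\ref{lem:sq} applies to $H_j$. Otherwise, $j\ge3$, and the component of $H_j-s$ containing $t$ has size
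\[
n-\sigma_j=\tau_{j-1}-a_j+a_1+a_2\ge\tau_{j-1}+1\ge\sigma_{j-1}.
\]
This size is also at least three, greater than $a_j$, and less than $n/2$. Every other component has at most $\max\{\sigma_{j-1}-1,a_j\}$ vertices. So Lemma~\ref{lem:cut} applies to $H_j$ with $c=s$.

We are left with $\sigma_r-\tau_r\le1$. This means $r=3$, $a_3=1$, and $w(s)=w(t)=:h$.
\begin{compactitem}
\item If $a_1\ge a_2+2$, then Lemma~\ref{lem:sq} applies to $H_3$.
\item If $2\le a_1\le a_2+1$, delete $tx_1$ and, if present, $st$ from $G$. This leaves a core $4$-cycle with weights $h+a_1,a_2,h,1$ in cyclic order, and Lemma~\ref{lem:sq} applies.
\item If $a_1=1$, then $n=2h+3$ and $h\ge2$. As (6) fails, $st\in E$. Delete $tx_2$ and $tx_3$ from $G$. Now Lemma~\ref{lem:cut} applies with $c=s$, the unique largest component being $V_t\cup\{x_1\}$.
\end{compactitem}
This exhausts all cases.
\end{proof}

\begin{corollary}
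A $2$-connected graph is stable if and only if it has at most four vertices. It is growth-stable if and only if it has at most four vertices, or five vertices and no $5$-cycle.
\end{corollary}
\begin{proof}
A $2$-connected graph with $n\ge5$ violates (1)--(3) and is its own core, with all weights equal to one. So (4) and (5) fail, and (6) implies (7).
\end{proof}

\begin{corollary}
Stability and growth-stability of a connected graph can be decided in linear time.
\end{corollary}
\begin{proof}
The blocks can be computed in linear time~\cite{HT}. One traversal of the tree of blocks and cut vertices gives all weights and the component sizes of $G-c$ for every $c$. Conditions (1)--(6) can be read off from this data, and (7) concerns graphs of constant size.
\end{proof}

\section{Conclusion}\label{sec:conc}

We determined which underlying graphs guarantee a Nash equilibrium in the two-player reverse temporal Voronoi game, under temporal connectivity and under monotone growth.

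The corresponding question for monotonically shrinking temporal graphs remains open. There, Lemma~\ref{lem:sub} has no analogue, since shrinking cliques always have an equilibrium while shrinking paths need not~\cite{PF}. It would already be interesting to know whether the resulting class can be recognized in polynomial time. One may also ask how the classification changes when the edge set must become constant after a fixed number of steps, or when there are three or more players.

\end{document}
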